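# A short convergence proof for a Halpern extragradient method for equilibrium and fixed point problems in CAT(0) space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Harbau and Alasan proved strong convergence of a Halpern extragradient method in a complete CAT(0) space. Their theorem concerns finitely many nonexpansive mappings and finitely many pseudo-monotone Lipschitz-type bifunctions with a common solution, under the usual convexity, semicontinuity and parameter conditions. In this paper we give a short proof under the same hypotheses, by showing that one contraction inequality can fail only finitely often. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

*2010 Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* CAT(0) space, Halpern iteration, extragradient method, equilibrium problem, nonexpansive mapping.

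## 1. Introduction

A geodesic metric space $(X,d)$ is a *CAT(0) space* if its geodesic triangles are at least as thin as their Euclidean comparison triangles. Any two points $a,b$ are then joined by exactly one segment. For $t\in[0,1]$, the point of this segment at distance $(1-t)d(a,b)$ from $a$ is written $ta\oplus(1-t)b$. It satisfies
$$d^2(ta\oplus(1-t)b,v)\le t\,d^2(a,v)+(1-t)\,d^2(b,v)-t(1-t)\,d^2(a,b)\quad\forall v\in X.\tag{1.1}$$
Throughout, $X$ is a complete CAT(0) space and $C\subseteq X$ is nonempty, closed and convex. Each $x\in X$ has a unique nearest point $P_Cx$ in $C$, and $P_C$ is *nonexpansive*, that is, it does not increase distances. See [2] for these facts.

We write $F(T)$ for the fixed point set of a mapping $T$. The *equilibrium problem* for a real bifunction $f$ asks for a point of
$$EP(f,C)=\{p\in C: f(p,v)\ge0\ \ \forall v\in C\}.$$

Quoc, Muu and Nguyen [10] treated this problem by an extragradient method with two proximal steps. Hieu, Muu and Anh [5] handled several bifunctions in Hilbert space by taking these steps in parallel and keeping the farthest output. Khatibzadeh and Mohebbi [7] obtained strong convergence for one bifunction in a complete CAT(0) space by adding the anchor of Halpern [4].

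Ali, Harbau and Alasan [1, Theorem 3.2] extended the last result to finite families of bifunctions and nonexpansive mappings. They first bound the iterates. They then argue twice, according as the distance to the target is monotone or not, using lemmas of Xu [12] and Maingé [9].

The shortest earlier route that we know is through the theorem of Khatibzadeh and Mohebbi on strongly quasi-nonexpansive sequences of mappings [6, Theorem 2.3], whose hypotheses must still be verified for the algorithm. Its proof also starts by bounding the iterates. The case distinction is then delegated to a lemma of Saejung and Yotkaew [11]. A related lemma is used in $\mathbb R^n$ by Barros et al. [3, Lemma 3.1].

In this paper we prove the theorem of [1] without these steps. Let $s_n$ be the squared distance from the $n$th iterate to the target, let $\beta_n$ be the weight of the anchor, and fix $\varepsilon>0$. We examine only the indices at which
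$$s_{n+1}-\varepsilon\le(1-\beta_n)(s_n-\varepsilon)\tag{1.2}$$
fails. If there are infinitely many, a single inequality, (3.7) below, shows that along them the iterates are bounded, the residuals vanish, and a cluster point is closer to the anchor than the nearest solution. That cluster point is itself a solution, which is absurd. So (1.2) holds eventually, and iterating it finishes the proof.

The theorem belongs to [1], and the tools are known. Lemma 2.2 and the asymptotic center arguments are standard [2, 8]. Lemma 3.3 is the usual extragradient estimate [10, 7, 1] with the test point left free, and Lemma 3.4 uses Minty's description of the solution set. Iterating (1.2) is how Xu's lemma is usually proved. The device of retaining a residual divided by $\beta_n$ occurs, as we recall it, in Hilbert space work of Yao and coauthors on split problems, such as [13]. Our contribution is the short argument built on (3.7).

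## 2. Preliminaries

**Definition 2.1.** An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer over $X$ of
$$g(v)=\limsup_{n\to\infty}d^2(x_n,v).\tag{2.1}$$
The sequence *$\Delta$-converges* to $p$ if $p$ is the only asymptotic center of each of its subsequences.

If $d(x_n,x_n')\to0$, then $\{x_n\}$ and $\{x_n'\}$ define the same function (2.1) along every subsequence. They therefore have the same $\Delta$-limit when either has one.

Let $D$ stand for either $C$ or $X$. We consider bifunctions $f:D\times D\to\mathbb R$ satisfying the conditions of [1]:

- $A_1$: each $f(x,\cdot)$ is convex and lower semicontinuous.
- $A_2$: $f(p,v)\ge\limsup_n f(x_n,v)$ for all $v\in D$ whenever $\{x_n\}\subseteq D$ $\Delta$-converges to $p\in D$.
- $A_3$: there are $d_1,d_2>0$ such that $f(x,z)+f(z,y)-f(x,y)\ge-d_1d^2(x,z)-d_2d^2(z,y)$ for all $x,y,z\in D$.
- $A_4$: $f(x,y)\ge0$ implies $f(y,x)\le0$.

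Under $A_1$, the function $f(a,\cdot)+\frac1{2\lambda}d^2(x,\cdot)$ has exactly one minimizer on $C$ for each $\lambda>0$ [2, Section 2.2]. This makes the algorithm well defined. The only further result we quote is the analogue of weak sequential compactness.

**Lemma 2.1** ([8]; see also [2, Section 3.1]). *In a complete CAT(0) space, each bounded sequence admits a $\Delta$-convergent subsequence.*

If the sequence lies in $C$, so does the limit $p$. Indeed, $d(x_n,P_Cp)\le d(x_n,p)$, and uniqueness of the asymptotic center gives $P_Cp=p$.

**Lemma 2.2.** *Let $K\subseteq X$ be convex and let $g:K\to\mathbb R$ satisfy*
$$g(ta\oplus(1-t)b)\le tg(a)+(1-t)g(b)-t(1-t)d^2(a,b)\quad\forall a,b\in K,\ t\in[0,1].$$
*If $p$ minimizes $g$, then $g(p)+d^2(p,v)\le g(v)$ for all $v\in K$.*

*Proof.* For $t\in(0,1)$ we have $g(p)\le tg(v)+(1-t)g(p)-t(1-t)d^2(p,v)$. Subtract $(1-t)g(p)$, divide by $t$ and let $t\to0$. $\square$

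By (1.1), the lemma applies to the function (2.1) on $X$ and, under $A_1$, to $2\lambda f(a,\cdot)+d^2(x,\cdot)$ on $C$.

## 3. Main results

Let $f_1,\dots,f_N:D\times D\to\mathbb R$ satisfy $A_1$–$A_4$, with constants $d_{1,i},d_{2,i}$ in $A_3$. Let $T_1,\dots,T_m:D\to D$ be nonexpansive, and put
$$\mathcal F=\bigcap_{j=1}^mF(T_j)\ \cap\ \bigcap_{i=1}^NEP(f_i,C).$$
Given $u,x_1\in X$, the algorithm of [1] is
$$\begin{cases}
z_n^i=\operatorname{argmin}_{y\in C}\{f_i(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},& i=1,\dots,N,\\[2pt]
y_n^i=\operatorname{argmin}_{y\in C}\{f_i(z_n^i,y)+\frac1{2\lambda_n}d^2(x_n,y)\},& i=1,\dots,N,\\[2pt]
\bar y_n=y_n^{i_n},\quad i_n\in\operatorname{argmax}_i\,d(x_n,y_n^i),\\[2pt]
w_n=\gamma_{n,0}\bar y_n\oplus\gamma_{n,1}T_1x_n\oplus\dots\oplus\gamma_{n,m}T_mx_n,\\[2pt]
x_{n+1}=\beta_nu\oplus(1-\beta_n)w_n,
\end{cases}\tag{3.1}$$
with parameters subject to:

- $C1$: $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.
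- $C2$: $\sum_{j=0}^m\gamma_{n,j}=1$, and all $\gamma_{n,j}$ lie in $[\sigma,1-\sigma]$ for a fixed $\sigma\in(0,\frac12)$.
- $C3$: $0<\underline\lambda\le\lambda_n\le\overline\lambda<\min_i\min\{\frac1{2d_{1,i}},\frac1{2d_{2,i}}\}$.

The scheme makes sense when $x_n\in D$ for all $n$, which is automatic if $u,x_1\in D$. The case $D=C$ is that of [1, Theorem 3.2]. We include $D=X$ so that arbitrary starting points are covered too.

The combination $w_n$ is formed in the usual way, two points at a time. Thus $w_n=w_n^m$, where
$$w_n^0=\bar y_n,\qquad w_n^j=t_{n,j}T_jx_n\oplus(1-t_{n,j})w_n^{j-1},\qquad t_{n,j}=\frac{\gamma_{n,j}}{\gamma_{n,0}+\dots+\gamma_{n,j}}.$$
Remark 3.1 covers other conventions. By $C2$ we have $t_{n,j}\in[\sigma,1-\sigma]$, and by $C3$,
$$\kappa:=1-2\overline\lambda\max_i\max\{d_{1,i},d_{2,i}\}>0.$$

**Lemma 3.3.** *Let $f$ be one of the $f_i$, let $x\in D$ and let $0<\lambda\le\overline\lambda$. Let $z$ and $y$ be obtained from $x$ by the first two lines of (3.1) with step size $\lambda$. Then*
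$$\kappa\big(d^2(x,z)+d^2(z,y)\big)\le d^2(x,v)-d^2(y,v)+2\lambda f(z,v)\quad\forall v\in C.\tag{3.2}$$

*Proof.* Lemma 2.2, applied to the two minimizations, gives
$$\begin{aligned}
2\lambda f(x,z)+d^2(x,z)+d^2(z,y)&\le2\lambda f(x,y)+d^2(x,y),\\
2\lambda f(z,y)+d^2(x,y)+d^2(y,v)&\le2\lambda f(z,v)+d^2(x,v).
\end{aligned}$$
Add these and bound $f(x,z)+f(z,y)-f(x,y)$ from below by $A_3$. $\square$

The next lemma serves only to show that $P_{\mathcal F}u$ is defined when $\mathcal F\ne\emptyset$.

**Lemma 3.4.** *The set $\mathcal F$ is closed and convex.*

*Proof.* Each $F(T_j)$ is closed by continuity. If $a,b\in F(T_j)$ and $c=ta\oplus(1-t)b$, then (1.1) and nonexpansiveness give
$$d^2(c,T_jc)\le t\,d^2(a,c)+(1-t)d^2(b,c)-t(1-t)d^2(a,b)=0,$$
so $F(T_j)$ is convex.

The set $M_i=\{p\in C:f_i(z,p)\le0\ \forall z\in C\}$ is closed and convex by $A_1$, and it contains $EP(f_i,C)$ by $A_4$. If $p\in M_i$, then (3.2) with $x=v=p$ forces $z=y=p$. For general $v\in C$, (3.2) now says that $f_i(p,v)\ge0$. Hence $EP(f_i,C)=M_i$. $\square$

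**Theorem 3.1** ([1, Theorem 3.2]). *Let $X$ be a complete CAT(0) space, $C\subseteq X$ a nonempty closed convex set, and $D=C$ or $D=X$. Suppose that $f_1,\dots,f_N:D\times D\to\mathbb R$ satisfy $A_1$–$A_4$, that $T_1,\dots,T_m:D\to D$ are nonexpansive, and that $\mathcal F\ne\emptyset$. Under $C1$–$C3$, every sequence $\{x_n\}\subseteq D$ generated by (3.1) converges strongly to $q=P_{\mathcal F}u$.*

*Proof.* Put $s_n=d^2(x_n,q)$, and let $\delta_n(v)=s_n-d^2(v,q)$ denote the gain made by moving from $x_n$ to $v$. By $A_4$ we have $f_i(z_n^i,q)\le0$, so (3.2) gives
$$\delta_n(y_n^i)\ge\kappa\big(d^2(x_n,z_n^i)+d^2(z_n^i,y_n^i)\big).\tag{3.3}$$
Also $\delta_n(T_jx_n)\ge0$ by nonexpansiveness, and (1.1) reads
$$\delta_n(ta\oplus(1-t)b)\ge t\,\delta_n(a)+(1-t)\,\delta_n(b)+t(1-t)\,d^2(a,b).\tag{3.4}$$
Hence, by induction on $j=1,\dots,m$,
$$\delta_n(w_n^j)\ge\sigma\,\delta_n(w_n^{j-1})+\sigma^2d^2(w_n^{j-1},T_jx_n)\ge0.\tag{3.5}$$

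Fix $\varepsilon>0$ and let
$$J=\{n: s_{n+1}>(1-\beta_n)s_n+\beta_n\varepsilon\}\tag{3.6}$$
be the set of indices at which (1.2) fails. It suffices to prove that $J$ is finite. For then (1.2) holds from some $n_0$ on, and by $C1$,
$$s_{n+1}-\varepsilon\le(s_{n_0}-\varepsilon)\prod_{k=n_0}^n(1-\beta_k)\longrightarrow0.$$
Thus $\limsup s_n\le\varepsilon$, and $\varepsilon$ is arbitrary.

Suppose that $J$ is infinite. *From now on $n$ runs through $J$.* By (1.1),
$$s_{n+1}\le\beta_nd^2(u,q)+(1-\beta_n)\big(s_n-\delta_n(w_n)\big)-\beta_n(1-\beta_n)d^2(u,w_n).$$
Comparing this with (3.6) and dividing by $\beta_n$, we obtain
$$\boxed{(1-\beta_n)\Big(\frac{\delta_n(w_n)}{\beta_n}+d^2(u,w_n)\Big)<d^2(u,q)-\varepsilon.}\tag{3.7}$$
Both summands on the left are nonnegative and $\beta_n\to0$. So $\{w_n\}$ is bounded and $\delta_n(w_n)\to0$.

Reading (3.5) for $j=m,\dots,1$, we get $d(w_n^{j-1},T_jx_n)\to0$ for every $j$, and $\delta_n(\bar y_n)\to0$. Then (3.3) with $i=i_n$ gives $d(x_n,\bar y_n)\to0$. Since $w_n^0=\bar y_n$ and $w_n^j$ lies on the segment from $w_n^{j-1}$ to $T_jx_n$, induction on $j$ yields
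$$d(x_n,T_jx_n)\to0\quad(1\le j\le m),\qquad d(x_n,w_n)\to0.\tag{3.8}$$

In particular $\{x_n\}$ is bounded. The choice of $i_n$ gives $d(x_n,y_n^i)\le d(x_n,\bar y_n)\to0$ for every $i$, so $d^2(x_n,v)-d^2(y_n^i,v)\to0$ for each $v\in C$. Inserting this in (3.3), where $v=q$, and in (3.2), where $\lambda_n\ge\underline\lambda$, we find that for every $i$
$$d(x_n,z_n^i)\to0,\qquad\liminf_n f_i(z_n^i,v)\ge0\quad\forall v\in C.\tag{3.9}$$

By Lemma 2.1 we may replace $J$ by an infinite subset along which $\bar y_n$ $\Delta$-converges to some $p\in C$. The sequences $x_n$, $z_n^i$, $T_jx_n$ and $w_n$ are all at distance $o(1)$ from $\bar y_n$. So they share its $\Delta$-limit $p$ and its function $g$ from (2.1). By (3.9) and $A_2$, we have $p\in EP(f_i,C)$ for every $i$. Moreover,
$$g(T_jp)=\limsup_n d^2(T_jx_n,T_jp)\le\limsup_n d^2(x_n,p)=g(p),$$
and $p$ is the only minimizer of $g$, so $T_jp=p$. Thus $p\in\mathcal F$. The definition of $q$, Lemma 2.2 and (3.7) now give
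$$d^2(u,q)\le d^2(u,p)\le g(u)=\limsup_n d^2(u,w_n)\le d^2(u,q)-\varepsilon,$$
a contradiction. $\square$

**Remark 3.1.** No convention for combining more than two points is fixed in [1], and the choice does not matter. The proof uses two properties of $w_n$:

1. $\delta_n(w_n)\ge0$.
2. If $\delta_n(w_n)\to0$ along a subsequence, then $\delta_n(\bar y_n)$ and the mutual distances of $w_n,\bar y_n,T_1x_n,\dots,T_mx_n$ tend to $0$ along it.

With any other order or bracketing, $w_n$ is still built in $m$ binary steps with ratios in $[\sigma,1-\sigma]$, and (3.4) gives both properties in the same way. If instead $w_n$ is the barycenter, that is, the minimizer of $\sum_j\gamma_{n,j}d^2(p_j,\cdot)$ with $p_0=\bar y_n$ and $p_j=T_jx_n$, then Lemma 2.2 gives
$$\delta_n(w_n)\ge\sum_{j=0}^m\gamma_{n,j}\big(\delta_n(p_j)+d^2(p_j,w_n)\big),$$
and both properties follow again.

**Remark 3.2.** Lemma 3.7 of [1] pairs $\bar y_n$ with $z_n^i$ for every $i$, although the computation there yields this only for $i=i_n$. In the proof above, the other indices are reached through the maximality of $d(x_n,\bar y_n)$.

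The argument also applies when there are no mappings $T_j$. For $N=1$ this gives the theorem of Khatibzadeh and Mohebbi [7], restated in [1, Corollary 3.1].

**Corollary 3.1.** *Let $X$ and $C$ be as in Theorem 3.1. Let $f_1,\dots,f_N:C\times C\to\mathbb R$ satisfy $A_1$–$A_4$, with $\mathcal F=\bigcap_iEP(f_i,C)\ne\emptyset$, and assume $C1$ and $C3$. For $u,x_1\in C$, define $\bar y_n$ as in (3.1) and $x_{n+1}=\beta_nu\oplus(1-\beta_n)\bar y_n$. Then $x_n\to P_{\mathcal F}u$.*

*Proof.* Repeat the proof of Theorem 3.1 with $m=0$ and $w_n=\bar y_n$. $\square$

## 4. Numerical example

This example shows how the set $J$ differs from the set of indices at which the distance to $q$ increases, on which Maingé's lemma is based.

**Example 4.1.** Take $X=\mathbb R$, $C=D=[-1,1]$, $N=m=1$, $f(x,y)=x(y-x)$ and $Tx=-\frac34x$. Conditions $A_1$ and $A_2$ are clear. The identities
$$f(x,z)+f(z,y)-f(x,y)=(z-x)(y-z),\qquad f(x,y)+f(y,x)=-(x-y)^2$$
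give $A_3$ with $d_1=d_2=\frac12$, and $A_4$. Here $\mathcal F=\{0\}$.

With $\lambda_n=\gamma_{n,0}=\gamma_{n,1}=\frac12$, $u=1$ and $x_1=0$, scheme (3.1) becomes
$$z_n=\tfrac12x_n,\qquad \bar y_n=\tfrac34x_n,\qquad w_n=0,\qquad x_{n+1}=\beta_n.$$
Let $\beta_n=(n+1)^{-1}$ for odd $n$ and $\beta_n=(n+1)^{-2}$ for even $n$. The iterates are
$$0,\ \tfrac12,\ \tfrac19,\ \tfrac14,\ \tfrac1{25},\ \tfrac16,\ \tfrac1{49},\ \dots$$
The distance to $q=0$ increases at every odd step. However, $n\in J$ requires $\beta_n^2>\beta_n\varepsilon$, and hence $n+1<1/\varepsilon$. For $\varepsilon=\frac1{10}$ one finds $J=\{1,3,5,7\}$.
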